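# The Shapley value on the τ-diagonal of total Big Boss games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The τ-diagonal of a Big Boss game consists of the core allocations that pay all weak players the same percentage of their marginal contributions. The Projected Shapley Value (PSV) allocation of Guardiola and Meca is the point of this segment nearest to the Shapley value. We ask for which total Big Boss games the two allocations coincide throughout the subgames. If they coincide exactly and no weak player is null, then the game is convex or has at most three types of weak players. We determine all possible sizes of these types. We then consider large games with individually negligible weak players and a limiting production function that is continuous at zero. There, the two allocations agree asymptotically, on average over random parts of every coalition, if and only if the game is asymptotically homothetic and the weak players' total Shapley payoff does not fall with scale. Finally, if the τ-value gives the weak players a fixed share of the surplus in every subgame, up to a normalized error $\varepsilon$, then the two allocations differ by $O(\sqrt\varepsilon)$. This bound does not depend on the number of players, and its exponent is optimal.

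**Key words:** Big Boss games, Shapley value, τ-diagonal, PSV allocation, homotheticity

**AMS Subject classification:** 91A12, 91B38

## 1 Introduction

Economies in which one agent owns an indispensable resource have a long history in cooperative game theory. A classical case is the landlord with many workers of Shapley and Shubik (1967). Muto et al. (1988) introduced Big Boss games to describe such situations. They proved that the core lets each weak player receive anything between zero and her marginal contribution, and that the τ-value pays her one half of it. They also proved that the Shapley value equals the τ-value exactly when the game is convex. Games that keep the Big Boss structure when weak players leave are called total Big Boss games (Brânzei et al., 2001).

Guardiola and Meca (2025) replace one half by an arbitrary common percentage. This gives a segment of the core, the τ-diagonal, onto which they project the Shapley value. They show that the resulting PSV allocation always uses a percentage of at least one half, and they study this percentage by simulation. They do not examine the part of the Shapley value that the projection discards.

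In this paper, we ask when nothing is discarded. In such a game the Shapley value is stable and can be paid through a single percentage. The theorem of Muto et al. settles the question at the midpoint of the diagonal, and we consider the whole segment. For the grand coalition alone, the condition only says that two given vectors are proportional, with ratio at most one. We therefore impose it whichever weak players take part, and let the percentage depend on the participants.

We obtain three results for total Big Boss games. First, exact coincidence in a non-convex game without null weak players allows at most three types of weak players. If there are three, two of them consist of a single player. Second, if the τ-value gives the weak players nearly the same share of the surplus in all subgames, then the PSV allocation is near the Shapley value, with an error bound of optimal order. Third, for large games satisfying the continuity assumption of Definition 4.2, we characterize coincidence in an averaged asymptotic sense. It amounts to homotheticity together with a monotonicity condition on the production function.

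The closest earlier work concerns smooth models. For smooth non-atomic market games that are homogeneous of degree one, Aumann and Shapley (1974) show that the value pays marginal products; see also Mirman and Neyman (1983). Wooders and Zame (1987) relate the value to approximate cores of large games. Stole and Zwiebel (1996) express the Shapley wages in a firm as weighted averages of marginal products, and Cahuc et al. (2008) study such formulas with several kinds of labor. For a smooth homogeneous technology these formulas give wages proportional to marginal products, and the same calculation covers smooth homothetic technologies. We do not claim that observation as new. Our contributions are the exact finite theorem, the error bound and the necessity of homotheticity. Moreover, neither direction of our characterization assumes smoothness or finitely many types.

Section 2 fixes the notation. Section 3 treats exact coincidence, and Section 4 treats approximate coincidence. Section 5 contains final remarks. The proofs are in the Appendix.

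## 2 Preliminaries on total Big Boss games

Let $N=W\cup\{b\}$ be a finite set, where $b$ is the Big Boss and $W$ is the set of weak players. We omit braces around singletons and write $s=|S|$. A TU-game $v$ on $N$ is a *Big Boss game* if:

- (B1) $v$ is monotonic;
- (B2) $v(S)=0$ whenever $b\notin S$;
- (B3) $v(N)-v(N\setminus T)\ge\sum_{i\in T}[v(N)-v(N\setminus i)]$ for all $T\subseteq W$.

For $S\subseteq W$, let $v_S$ be the restriction of $v$ to $S\cup b$. The word *subgame* always refers to one of these games. The game $v$ is a *total Big Boss game* if every $v_S$ is a Big Boss game with boss $b$. Define the *surplus*, the marginal contributions and the stand-alone contributions by
$$w(S)=v(S\cup b)-v(b),\qquad M_i(S)=w(S)-w(S\setminus i),\qquad a_i=w(i).$$
Given (B1) and (B2), the game is a total Big Boss game exactly when $w$ is submodular, that is, when $M_i(S)$ is nonincreasing in $S\ni i$. Such a game is convex exactly when $w$ is additive. A weak player with $a_i=0$ is null. We write $a(S)=\sum_{i\in S}a_i$.

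Let $\phi_i(S)$ be the Shapley value of player $i$ in $v_S$, and put
$$\sigma(S)=\sum_{i\in S}M_i(S),\qquad A(S)=\sum_{i\in S}\phi_i(S),\qquad P(S)=\phi_b(S)-v(b)=w(S)-A(S).$$
The τ-diagonal of $v_S$ consists of the efficient allocations that pay $\rho M_i(S)$ to every $i\in S$, for some $\rho\in[0,1]$. The τ-value corresponds to $\rho=1/2$. Guardiola and Meca (2025) show that the point of the diagonal nearest to the Shapley value, the *PSV allocation*, corresponds to
$$\alpha_S=\min\{1,\rho_S\},\qquad \rho_S=\frac{A(S)\sigma(S)+\sum_{i\in S}\phi_i(S)M_i(S)}{\sigma(S)^2+\sum_{i\in S}M_i(S)^2},\tag{1}$$
with $\alpha_S=1$ if $\sigma(S)=0$. We measure what the projection discards by the *gap*
$$\delta(S)=\sum_{i\in S}|\phi_i(S)-\alpha_SM_i(S)|.$$
By efficiency, the two payoffs of the Big Boss also differ by at most $\delta(S)$.

We use the multilinear extension of Owen (1972) and the potential approach of Hart and Mas-Colell (1989). Let $S_t$ contain each member of $S$ independently with probability $t$, and define
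$$F_S(t)=\mathbb E\,w(S_t),\qquad \Pi_S(t)=\mathbb E\,P(S_t).$$
Ordering the players by independent uniform arrival times gives
$$P(S)=\int_0^1F_S(t)\,dt,\qquad \phi_i(S)=P(S)-P(S\setminus i)=\int_0^1t\,\mathbb E\,M_i\big((S\setminus i)_t\cup i\big)\,dt.\tag{2}$$
Efficiency then reads
$$w(S)=(s+1)P(S)-\sum_{l\in S}P(S\setminus l).\tag{3}$$
These identities do not require submodularity, and (3) shows that $w$ and $P$ determine each other. We also have $\Pi_S(t)=\int_0^1F_S(tu)\,du$ and
$$tF_S'(t)=\mathbb E\,\sigma(S_t),\qquad t\,\Pi_S'(t)=\mathbb E\,A(S_t).\tag{4}$$

In a total Big Boss game, (2) shows that $P$ is nondecreasing and submodular, and that $M_i(S)/2\le\phi_i(S)\le a_i/2$. Moreover, $\phi_i(S)>0$ if $a_i>0$. Hence $Q:=P-w/2$ is nondecreasing, $A\le w/2$ and $\alpha_S\ge1/2$. By (B3), $\sigma\le w$. Finally, the multilinear extension of a submodular function has nonpositive second partial derivatives, so it is concave in every nonnegative direction. In particular, $F_S$ and $\Pi_S$ are concave.

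## 3 Exact coincidence of the PSV allocation and the Shapley value

We begin with the games in which the projection never changes anything.

**Definition 3.1 (Diagonal game).** A total Big Boss game is *diagonal* if $\delta(S)=0$ for every $S\subseteq W$.

Convex total Big Boss games are diagonal. So are those with symmetric weak players in which the Shapley value of every subgame lies in its core. Null weak players do not affect the property, so we exclude them.

Two weak players have the same *type* if their stand-alone contributions are equal. Let $C$ be the type with the largest stand-alone contribution, and let $L=W\setminus C$. The next result shows how little heterogeneity is possible outside the convex case.

**Theorem 3.2.** *Let $v$ be a diagonal game without null weak players.*

1. *For $i,j\in S$, both $\phi_i(S)-\phi_j(S)$ and $M_i(S)-M_j(S)$ have the sign of $a_i-a_j$. In particular, players of the same type are symmetric in $v$.*
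2. *If $v$ is not convex, then $|C|\ge2$, and either $L$ contains at most one type or $|L|=2$. Thus there are at most three types.*
3. *Among diagonal games, $v$ is determined by $v_C$ and the numbers $(a_j)_{j\in L}$.*

There is no further restriction on the sizes of the types.

**Proposition 3.3.** *For all $k\ge2$ and $d\ge1$, there are non-convex diagonal games without null weak players whose types have sizes $(k)$, $(k,d)$ and $(k,1,1)$, respectively, where $k=|C|$.*

The following example has three types and the smallest possible number of players.

**Example 3.4.** Let $W=\{1,2,3,4\}$, $v(b)=0$ and $(a_1,a_2,a_3,a_4)=(86,86,56,42)$. Put $w(S)=a(S)$ unless $S$ contains both 1 and 2. The corresponding subgames are convex, and the remaining ones are as follows.

| $S$ | $w(S)$ | $(M_i(S))_{i\in S}$ | $(\phi_i(S))_{i\in S}$ | $\alpha_S$ |
|---|---|---|---|---|
| $\{1,2\}$ | 166 | (80, 80) | (41, 41) | 41/80 |
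| $\{1,2,3\}$ | 214 | (72, 72, 48) | (39, 39, 26) | 13/24 |
| $\{1,2,4\}$ | 204 | (76, 76, 38) | (40, 40, 20) | 10/19 |
| $\{1,2,3,4\}$ | 245 | (61, 61, 41, 31) | (36.6, 36.6, 24.6, 18.6) | 3/5 |

The game is diagonal and not convex. By Theorem 3.2, it cannot be extended to a diagonal game by adding a weak player with $0<a_5\ne86$.

Theorem 3.2 needs the small subgames. It fails if those with two weak players are exempt.

**Example 3.5.** Fix $\gamma\in(0,1)$, and let $c_1=1$ and $c_s=sc_{s-1}/(s-\gamma)$. Given numbers $(p_i)_{i\in W}$, put $P(\emptyset)=0$ and
$$P(S)=\frac{c_s}{s}\sum_{i\in S}p_i-\frac{1-\gamma}{2\gamma}\qquad(S\neq\emptyset).$$
Define $w$ by (3). Then $w(S)=(1+\gamma)P(S)+(1-\gamma)/2$ for $s\ge2$. Hence $\phi_i(S)=M_i(S)/(1+\gamma)$ for $s\ge3$.

If every $p_i$ equals $1/(2\gamma)$, the marginal contributions are $1$ for $s=1$ and $(1+\gamma)c_s/(2s)$ for $s\ge2$. They are positive and strictly decreasing. Distinct $p_i$ close to $1/(2\gamma)$ therefore give a non-convex total Big Boss game in which all weak players have different types.

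This suggests that large games, in which small subgames matter little, admit a different answer.

## 4 Approximate coincidence as the number of weak players increases

Throughout this section we normalize $w(W)=1$. In $v_S$, the τ-value pays the weak players $\sigma(S)/2$ in total. If this is nearly a fixed share of $w(S)$, then the whole Shapley vector is nearly determined by the marginal contributions.

**Theorem 4.1.** *Let $v$ be a total Big Boss game with $w(W)=1$, and let $\gamma\in[0,1]$. If $|\sigma(S)-\gamma w(S)|\le\varepsilon$ for all $S\subseteq W$, then, for all $S\subseteq W$,*
$$\sum_{i\in S}\left|\phi_i(S)-\frac{M_i(S)}{1+\gamma}\right|\le7\sqrt\varepsilon\qquad\text{and}\qquad\delta(S)\le21\sqrt\varepsilon .$$
*The exponent is optimal: for $\gamma=1/2$ and every $\varepsilon\in(0,1/4]$, some game satisfying the hypotheses has $\delta(W)\ge\sqrt\varepsilon/25$.*

The hypothesis is an approximate Euler identity of degree $\gamma$. To obtain a condition that is also necessary, we must let the returns to scale vary. Superscripts below refer to the games of a sequence.

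**Definition 4.2 (Large sequence).** A sequence $(v^n)$ of normalized total Big Boss games is a *large sequence with production function $F$* if $\max_ia_i^n\to0$, $F^n_{W^n}(t)\to F(t)$ for all $t\in[0,1]$, and $F$ is continuous at $0$. It is *asymptotically homothetic* if there are numbers $h^n(S)\in[0,1]$ such that
$$\max_{S\subseteq W^n}\ \max_{t\in[0,1]}\big|F^n_S(t)-F\big(t\,h^n(S)\big)\big|\to0 .$$

For instance, if $|W^n|\to\infty$ and $\max_i a_i^n=O(1/|W^n|)$, then some subsequence is large. Homotheticity says that every coalition responds to a reduction of scale as a random sample of the whole population does.

The function $F$ is continuous, concave and nondecreasing, with $F(0)=0$ and $F(1)=1$. Put $\Pi(t)=\int_0^1F(tu)\,du$. Then $F(t)-\Pi(t)$ is the limiting total Shapley payoff of the weak players when a random fraction $t$ of them takes part.

A single subgame can be sensitive to very small changes. Capping $w$ at $1-\max_ia_i$, for example, makes every $M_i(W)$ vanish. We therefore use the *mean gap*
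$$\bar\delta(v)=\max_{S\subseteq W}\int_0^1\mathbb E\,\delta(S_t)\,dt .$$
The integral is the expected gap for the weak players who precede the Big Boss in a random order of $S\cup b$. The main result of this section characterizes when the mean gap vanishes in the limit.

**Theorem 4.3.** *Let $(v^n)$ be a large sequence with production function $F$. The following are equivalent.*

1. $\bar\delta(v^n)\to0$.
2. *There is a 1-Lipschitz function $\Psi:[0,1]\to\mathbb R$ such that $\max_S|P^n(S)-\Psi(w^n(S))|\to0$.*
3. *The sequence is asymptotically homothetic and $F-\Pi$ is nondecreasing.*

*If these conditions hold and $\sigma^n(W^n)$ tends to the left derivative $F'(1)$, then $\delta^n(W^n)\to0$. If, in addition, $F'(1)>0$, then*
$$\alpha^n_{W^n}\to\frac{1-\int_0^1F(t)\,dt}{F'(1)} .$$

Condition 2 says that, in the limit, the Shapley payoff of the Big Boss depends only on how much is produced, whoever produces it.

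The next result shows that the PSV percentages alone can certify that the projection is asymptotically exact.

**Corollary 4.4.** *Let $(v^n)$ be a large sequence with production function $F$, and let $\alpha\in[1/2,1)$. Suppose that, for every $c\in(0,1]$,*
$$\max\{|\alpha^n_S-\alpha|: w^n(S)\ge c\}\to0 .$$
*Then $\max_S\delta^n(S)\to0$ and $F(t)=t^{1/\alpha-1}$.*

We close with examples on both sides of the characterization.

**Example 4.5.** Give the weak players positive weights $c_i$ with sum one and maximum tending to zero. Let $w(S)=\log_2(1+\sum_{i\in S}c_i)$. The sequence is asymptotically homothetic, with $F(t)=\log_2(1+t)$ and $h(S)=\sum_{i\in S}c_i$. The function
$$F(t)-\Pi(t)=\frac{1}{\ln 2}\left(1-\frac{\ln(1+t)}{t}\right)$$
is increasing, and $\sigma(W)\to F'(1)$. Hence $\delta(W)\to0$ and $\alpha_W\to2(1-\ln2)\approx0.614$, even if all the weights differ.

**Example 4.6.** Take two groups of $n$ weak players, and let $x$ and $y$ be the fractions of these groups in $S$. If $w(S)=(x+\sqrt y)/2$, each group alone has surplus $1/2$, while the values of $P$ tend to $1/4$ and $1/3$. Condition 2 fails, so the mean gap does not tend to zero.

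Now replace $\sqrt y$ by $\ln(1+ny)/\ln(1+n)$. In every subgame, the second group receives at most $1/(2\ln(1+n))$ under the Shapley value. Thus $\max_S\delta(S)\to0$, by Lemma A.1 with $\lambda=1/2$. Yet the two values of $P$ tend to $1/4$ and $1/2$. Here $F(0+)=1/2$, so continuity at zero cannot be dropped from Theorem 4.3.

## 5 Concluding Remarks

We have studied when the Shapley value of a total Big Boss game stays on the τ-diagonal as the set of weak players varies. Apart from null players, exact coincidence requires convexity or at most three types. In large sequences, coincidence on average allows any number of types, but requires homotheticity.

The results also give the PSV percentage an economic meaning. Under returns to scale of degree $\gamma$, the Shapley value pays approximately the fraction $1/(1+\gamma)$ of each marginal contribution. The simulations of Guardiola and Meca (2025), in which the percentage is increasingly often one as players are added, concern random games without this structure.

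One natural next step is to classify the games, such as those of Example 3.5, for which coincidence is exact in all subgames above a given size. Another is to find optimal rates in Theorem 4.3.

## Appendix - Proofs

**Proof of Theorem 3.2.** We have $\phi_i(S)=\alpha_SM_i(S)>0$ for $i\in S$, with $\alpha_S\in[1/2,1]$. Subtracting (3) for $S\setminus i$ from (3) for $S$ gives
$$\Big(s+1-\frac1{\alpha_S}\Big)\phi_i(S)=\sum_{l\in S\setminus i}\phi_i(S\setminus l).\tag{5}$$

*Step 1: the order of the players.* Fix $i\ne j$, and put $d(S)=\phi_i(S)-\phi_j(S)$ for $S\ni i,j$. By (2),
$$d(S)=P(S\setminus j)-P(S\setminus i)=\phi_i(S\setminus j)-\phi_j(S\setminus i).$$
In particular, $d(\{i,j\})=(a_i-a_j)/2$. Subtracting the equations (5) for $i$ and $j$ yields
$$\Big(s-\frac1{\alpha_S}\Big)d(S)=\sum_{l\in S\setminus\{i,j\}}d(S\setminus l).$$
The coefficient on the left is positive for $s\ge3$. By induction, $d(S)$ has the sign of $a_i-a_j$. The same holds for
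$$d(S)/\alpha_S=M_i(S)-M_j(S)=w(S\setminus j)-w(S\setminus i).$$
This proves part 1.

*Step 2: where additivity first fails.* Suppose that $v$ is not convex. Call $K\subseteq W$ *critical* if it is inclusion-minimal with $w(K)\ne a(K)$, and fix such a set. Then $k=|K|\ge2$ and $e:=a(K)-w(K)>0$. The function $Q$ vanishes on sets with no critical subset, while (2) gives
$$Q(K)=e\Big(\frac12-\frac1{k+1}\Big)>0 .$$
For all $i\in S$ we have $Q(S)-Q(S\setminus i)=(\alpha_S-\frac12)M_i(S)$. With $S=K$, this gives $Q(K)=(\alpha_K-\frac12)(a_i-e)$ for every $i\in K$. So all members of $K$ have the same stand-alone contribution, say $a$. The same argument shows that every critical set lies within one type.

Let $a_j\ne a$ and $i\in K$. The set $(K\setminus i)\cup j$ then has no critical subset. Therefore
$$0<Q(K)-Q\big((K\setminus i)\cup j\big)=\Big(\alpha_{K\cup j}-\frac12\Big)(a-e-a_j),$$
and so $a_j<a$. Thus every critical set lies in $C$. Consequently $|C|\ge2$, and $w$ is additive on $(K\setminus i)\cup L$ for every $i\in K$.

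*Step 3: two recursions.* Fix $i\in K$. For $S\subseteq L$, put
$$X_S=\phi_i(K\cup S),\qquad Q_S=Q(K\cup S)>0,\qquad z_S=X_S/Q_S .$$
By Step 2,
$$P(K\cup S)=X_S+\tfrac12\big[(k-1)a+a(S)\big],\qquad Q_S=X_S-\tfrac12M_i(K\cup S).$$
Hence $X_S$ does not depend on $i$, and $z_S=\alpha_{K\cup S}/(\alpha_{K\cup S}-\frac12)\ge2$.

For $j\in S$ we have $\phi_j(K\cup S)=X_S-X_{S\setminus j}+a_j/2$. The condition $\phi_j(K\cup S)=\alpha_{K\cup S}M_j(K\cup S)$ is equivalent to $\phi_j(K\cup S)=z_S(Q_S-Q_{S\setminus j})$, and hence to
$$z_S=z_{S\setminus j}-\frac{a_j}{2Q_{S\setminus j}}\qquad(j\in S).\tag{6}$$
Equation (3) for $K\cup S$ becomes
$$\big[(k+s-1)z_S+2\big]Q_S=\frac{(k-1)a}{2}+\sum_{j\in S}X_{S\setminus j}.\tag{7}$$

*Step 4: compatibility of the recursions.* Rescale the game so that $Q_\emptyset=1$, and put
$$B=kz_\emptyset+2,\qquad\zeta_S=\frac{kz_S+2}{B},\qquad u_j=\frac{ka_j}{2B}>0,\qquad \ell_j=1-u_j .$$
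Then $\zeta_\emptyset=1$, and (6) reads $\zeta_S=\zeta_{S\setminus j}-u_j/Q_{S\setminus j}$.

For $S=\emptyset$, (7) gives $(k-1)a/2=B-z_\emptyset$. For $S=\{j\}$, it gives $kX_j+2Q_j=B$. Therefore
$$\zeta_j=\ell_j>0,\qquad Q_j=1/\ell_j,\qquad\zeta_{jl}=\ell_j\ell_l,\tag{8}$$
where the subscripts list the members of $S$.

Let $\Lambda=(k+1)B/2$. Multiplying (7) for $S=\{j,l\}$ by $k/2$, we obtain
$$(\Lambda\ell_j\ell_l-1)\,Q_{jl}=H_{jl},\qquad\text{where } H_{jl}:=\Lambda+1-\frac1{\ell_j}-\frac1{\ell_l}.$$
Since $\Lambda\ell_j\ell_l=(k+1)(kz_{jl}+2)/2>1$, we have $H_{jl}>0$. Also, $\Lambda\ell_j\ell_l-1=\ell_j\ell_lH_{jl}-u_ju_l$. For three distinct players $j,l,r\in L$, it follows that
$$\zeta_{jlr}=\zeta_{jl}-\frac{u_r}{Q_{jl}}=\ell_j\ell_l\ell_r+\frac{u_ju_lu_r}{H_{jl}} .$$
The left side does not depend on the order of $j,l,r$. Hence $H_{jl}=H_{jr}=H_{lr}$, which forces $a_j=a_l=a_r$. So if $|L|\ge3$, all members of $L$ have the same type. This proves part 2.

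*Step 5: uniqueness.* Whether or not $v$ is convex, $w$ is additive on $L$. The data in part 3 thus determine $w$ on the subsets of $C$ and on the subsets of $L$.

For any other $S$, choose $i\in S\cap C$ and $j\in S\cap L$. By Step 1,
$$\alpha_S=\frac{P(S\setminus j)-P(S\setminus i)}{w(S\setminus j)-w(S\setminus i)},$$
and the denominator is positive. So the proper subgames of $v_S$ determine $\alpha_S$. They then determine $\phi_i(S)$ by (5), and hence $w(S)=w(S\setminus i)+\phi_i(S)/\alpha_S$. Part 3 follows by induction on $s$. ∎

**Proof of Proposition 3.3.** Let $W=K\cup L$ with $|K|=k$, and give the members of $K$ the stand-alone contribution $a=6+4/(k-1)$. Choose small positive numbers $(a_j)_{j\in L}$. They must all be equal unless $|L|=2$, and $L$ may be empty.

Starting from $z_\emptyset=3$ and $Q_\emptyset=1$, define $z_S$, $Q_S$ and $X_S=z_SQ_S$ by (6) and (7). The choice of $j$ in (6) is immaterial. This follows from symmetry if the $a_j$ are equal, and from the calculation leading to (8) if $|L|=2$. When all $a_j$ vanish, the solution is $z_S=3$, $Q_S=1$. By continuity, sufficiently small $a_j$ give $z_S>2$ and $Q_S>0$ for all $S\subseteq L$. By (6), $z_S$ is then decreasing in $S$.

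Put $w(T)=a(T)$ and $P(T)=a(T)/2$ if $K\not\subseteq T$. For $S\subseteq L$, put
$$w(K\cup S)=(k-1)a+a(S)+2(X_S-Q_S),\qquad P(K\cup S)=\tfrac12\big[(k-1)a+a(S)\big]+X_S .$$
By (7), this pair satisfies (3), so the differences of $P$ are the Shapley payoffs. By (6), $\phi_i(T)=\lambda_TM_i(T)$ for all $i\in T$, where
$$\lambda_T=\frac12\quad(K\not\subseteq T),\qquad \lambda_{K\cup S}=\frac{z_S}{2(z_S-1)}\in\Big(\frac12,1\Big).$$
The number $\lambda_T$ is nondecreasing in $T$.

It remains to show that $w$ is nondecreasing and submodular. Equation (5) holds with $\lambda$ in place of $\alpha$, and it gives $\phi_i(T)>0$ by induction. For $i\in T$ and $j\notin T$, we claim that $\phi_i(T\cup j)\le\phi_i(T)$. By (5) and induction on $|T|$,
$$\Big(|T|+2-\frac1{\lambda_{T\cup j}}\Big)\phi_i(T\cup j)\le\phi_i(T)+\sum_{l\in T\setminus i}\phi_i(T\setminus l)=\Big(|T|+2-\frac1{\lambda_T}\Big)\phi_i(T).$$
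The claim follows because $\lambda_{T\cup j}\ge\lambda_T$.

Thus $M_i(T)=\phi_i(T)/\lambda_T$ is positive and nonincreasing in $T$. With $v(b)=0$ we obtain a diagonal game in which $C=K$. It is not convex, since $M_i(K)=4<a$ for $i\in K$. ∎

The proofs for Section 4 use three estimates, valid in every normalized total Big Boss game.

**Lemma A.1.** *For every $\lambda\in[0,1]$, $\ \delta(S)\le3\sum_{i\in S}|\phi_i(S)-\lambda M_i(S)|$.*

*Proof.* This is clear if $\sigma(S)=0$. Otherwise, omit the argument $S$ and put $e_i=\phi_i-\lambda M_i$. By (1),
$$|\alpha_S-\lambda|\,\sigma\le|\rho_S-\lambda|\,\sigma=\frac{\sigma\,\big|\sum_i(\sigma+M_i)e_i\big|}{\sigma^2+\sum_iM_i^2}\le2\sum_i|e_i| .$$
The triangle inequality finishes the proof. ∎

Fix $S\subseteq W$ and $\beta\in(0,1/2]$. For $U\subseteq S$, write $M[U]=\sum_{i\in U}M_i(S)$ and $\phi[U]=\sum_{i\in U}\phi_i(S)$. For $g\in\{w,P\}$, write
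$$D_Ug=\frac{g(S)-\mathbb E\,g(S\setminus U_\beta)}{\beta}.$$

**Lemma A.2.** *We have $M[U]\le D_Uw$ and $\phi[U]\le D_UP\le\phi[U]+\beta$.*

*Proof.* By submodularity, the function
$$T\mapsto g(S)-g(S\setminus T)-\sum_{i\in T}[g(S)-g(S\setminus i)]$$
is nonnegative and nondecreasing on the subsets of $S$. Taking expectations gives $M[U]\le D_Uw$ and
$$0\le D_UP-\phi[U]\le D_SP-A(S).$$
Furthermore,
$$\Pi_S(1-\beta)=\frac1{1-\beta}\int_0^{1-\beta}F_S(t)\,dt\ge\frac{P(S)-\beta w(S)}{1-\beta}.$$
Hence $D_SP-A(S)\le\beta A(S)/(1-\beta)\le\beta$, because $A(S)\le1/2$. ∎

**Lemma A.3.** *Let $R$ contain the weak players independently, with arbitrary probabilities $x_i$, and let $\eta=\max_ia_i$. Then $w(R)$ and $P(R)$ have variance at most $\eta$.*

*Proof.* This is the usual argument for self-bounding functions. The Efron–Stein inequality (Boucheron et al., 2013, Chapter 3) states that
$$\operatorname{Var}g(R)\le\sum_ix_i(1-x_i)\,\mathbb E\big[(g(R\cup i)-g(R\setminus i))^2\big].$$
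For $g=w$ the right side is at most $\eta\,\mathbb E\,\sigma(R)\le\eta$. For $g=P$ it is at most $\eta\,\mathbb E\,A(R)\le\eta$. ∎

We also use the following identity. If $U=\{i\in S:\lambda M_i(S)>\phi_i(S)\}$, then
$$\sum_{i\in S}|\phi_i(S)-\lambda M_i(S)|=A(S)-\lambda\sigma(S)+2\big(\lambda M[U]-\phi[U]\big).\tag{9}$$

**Proof of Theorem 4.1.** Put $\lambda=1/(1+\gamma)$. By (4), $|tF_S'(t)-\gamma F_S(t)|\le\varepsilon$. Integrating over $[0,1]$ gives $|w(S)-(1+\gamma)P(S)|\le\varepsilon$. Thus $|\lambda w-P|\le\varepsilon$ on all coalitions. It follows that
$$A(S)=w(S)-P(S)\le\lambda\gamma w(S)+\varepsilon\le\lambda\sigma(S)+2\varepsilon .$$
By Lemma A.2, every $U\subseteq S$ satisfies
$$\lambda M[U]\le\lambda D_Uw\le D_UP+\frac{2\varepsilon}\beta\le\phi[U]+\beta+\frac{2\varepsilon}\beta .$$
So the sum in (9) is at most $2\varepsilon+2\beta+4\varepsilon/\beta$.

For $0<\varepsilon\le1/4$, the choice $\beta=\sqrt\varepsilon$ gives the bound $7\sqrt\varepsilon$. For $\varepsilon=0$, let $\beta\to0$. For $\varepsilon>1/4$, use $A(S)+\sigma(S)\le3/2$. The bound on $\delta(S)$ follows from Lemma A.1.

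For optimality, put $\mu=2\sqrt\varepsilon\le1$. Take two groups $W_1,W_2$ of $n$ weak players each. With $x=|S\cap W_1|/(2n)$ and $y=|S\cap W_2|/(2n)$, let
$$w(S)=g(x,y):=\sqrt{x+y}+\frac{\mu^2}{4}\arctan\frac{x-y}{\mu}.$$
On $[0,1/2]^2$ minus the origin, the first partial derivatives of $g$ are positive and all its second partial derivatives are nonpositive. Since $g(0,0)=0$ and $g(1/2,1/2)=1$, this defines a normalized total Big Boss game.

As $n\to\infty$, $\sigma(S)-(xg_x+yg_y)\to0$ uniformly over nonempty $S$. For the square root term the error is $O(n^{-1/2})$, and the other term is smooth. With $u=(x-y)/\mu$,
$$\Big|xg_x+yg_y-\frac g2\Big|=\varepsilon\,\Big|\frac{u}{1+u^2}-\frac{\arctan u}{2}\Big|\le\frac{\pi}{4}\,\varepsilon .$$
So the hypothesis holds with $\gamma=1/2$ for large $n$.

In the grand coalition, the marginal contributions of the two groups have totals tending to $\frac14\pm\frac\mu8$. By (2), the total Shapley payoff of $W_1$ is $\int_0^1\mathbb E\sum_{i\in W_t\cap W_1}M_i(W_t)\,dt$, and similarly for $W_2$. By the law of large numbers and bounded convergence, these totals tend to
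$$\int_0^1\frac t2\Big(\frac1{2\sqrt t}\pm\frac\mu4\Big)dt=\frac16\pm\frac\mu{16}.$$
Using $|p+q|+|p-q|\ge|p|+|q|$, we conclude that
$$\liminf_{n\to\infty}\delta(W)\ge\min_{\rho\in[0,1]}\Big\{\frac14\Big|\frac23-\rho\Big|+\frac\mu8\Big|\frac12-\rho\Big|\Big\}\ge\frac\mu{48}=\frac{\sqrt\varepsilon}{24}.\qquad∎$$

**Proof of Theorem 4.3.** We omit the superscript $n$ when no confusion can arise.

Given coalitions $S^n\subseteq W^n$, let $R=R(x,y)$ contain the members of $S^n$ with probability $x$ and the other weak players with probability $y$, independently. Put
$$f^n(x,y)=\mathbb E\,w(R),\qquad p^n(x,y)=\mathbb E\,P(R)=\int_0^1f^n(tx,ty)\,dt .$$
These polynomials take values in $[0,1]$ on the unit square, and they are nondecreasing and concave in each variable.

By subadditivity of $w$, changing one variable by $d$ changes $f^n$ by at most $F^n_{W^n}(|d|)$. Since $F(0+)=0$, the family $(f^n)$ is equicontinuous. Hence every subsequence has a further subsequence along which $f^n$ and $p^n$ converge uniformly, say to $f$ and $p$. Note that $f(t,t)=F(t)$, $p(t,t)=\Pi(t)$ and $f^n(t,0)=F^n_{S^n}(t)$.

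*(1 ⇒ 2).* Take any coalitions $S^n$ and any subsequence along which $f^n$ and $p^n$ converge uniformly. Let $\Omega=\{0\le y\le x\le1\}$. The set $R(t,tu)$ is distributed as a sample at rate $t$ from $R(1,u)$. Therefore
$$\iint_\Omega\mathbb E\,\delta(R(x,y))\,dx\,dy\le\bar\delta(v^n)\to0 .$$
After passing to a further subsequence, $\mathbb E\,\delta(R(x,y))\to0$ almost everywhere in $\Omega$.

Fix an interior point where this holds and where $f$ and $p$ have both partial derivatives. By concavity in each variable, almost every point qualifies, and at such a point the partial derivatives of $f^n,p^n$ converge to those of $f,p$.

Let $Y=\sum_{i\in R\cap S^n}M_i(R)$. Then $\mathbb EY=xf^n_x\to xf_x$. Obtain $R'$ from $R$ by deleting each member of $R\cap S^n$ independently with probability $\beta$. Lemma A.2 gives
$$Y\le\frac{w(R)-\mathbb E[w(R')\mid R]}{\beta}.$$
By Lemma A.3, the right side converges in $L^1$ to $[f(x,y)-f((1-\beta)x,y)]/\beta$. Letting $\beta\to0$ shows that $\mathbb E(Y-xf_x)^+\to0$. Together with the convergence of the means, this gives $Y\to xf_x$ in $L^1$.

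The same argument applies with the complement of $S^n$ in place of $S^n$, and with $P$ in place of $w$. Thus, in $L^1$,
$$\sum_{i\in R\setminus S^n}M_i(R)\to yf_y,\qquad\sum_{i\in R\cap S^n}\phi_i(R)\to xp_x,\qquad\sum_{i\in R\setminus S^n}\phi_i(R)\to yp_y .$$
Since $\mathbb E\,\delta(R)\to0$ and $\alpha_R\in[1/2,1]$, we conclude that, almost everywhere in $\Omega$,
$$\nabla p=\lambda\nabla f\quad\text{for some }\lambda=\lambda(x,y)\in[1/2,1].\tag{10}$$

For $r\in(0,1)$, let $\Omega_r=\{r\le y\le x\le1\}$. On this triangle the partial derivatives of $f^n$ and $p^n$ are bounded by $1/r$, so $f$ and $p$ are Lipschitz there. By (10), Fubini's theorem and continuity, $f-p$ is nondecreasing in each variable on $\Omega$. In particular, $F-\Pi$ is nondecreasing. Since $\Pi$ is also nondecreasing, the formula $\Psi(F(t))=\Pi(t)$ defines a 1-Lipschitz function on $[0,1]$. This function depends only on $F$.

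Let $\chi$ be continuously differentiable. Green's formula gives
$$\oint_{\partial\Omega_r}\chi(f^n)\,dp^n=\iint_{\Omega_r}\chi'(f^n)\,(f^n_xp^n_y-f^n_yp^n_x)\,dx\,dy .$$
The right side tends to zero, by (10) and bounded convergence. Let $\Gamma_1$ be the segment from $(r,r)$ to $(1,1)$, and let $\Gamma_2$ be the boundary path between these points through $(1,r)$. Along both paths $p^n$ is nondecreasing, and $f^n,p^n$ converge uniformly. The Stieltjes integrals therefore converge, and
$$\int_{\Gamma_1}\chi(f)\,dp=\int_{\Gamma_2}\chi(f)\,dp .$$

Let $\chi$ decrease to the indicator of $(-\infty,f(1,r)]$. Along each path, $f$ is continuous and nondecreasing, and $p$ is constant wherever $f$ is constant. The last identity thus becomes
$$\Psi(f(1,r))-p(r,r)=p(1,r)-p(r,r).$$
Letting $r\to0$ gives $p(1,0)=\Psi(f(1,0))$. In other words, $P(S^n)-\Psi(w(S^n))\to0$ along the subsequence. The coalitions and the convergent subsequence were arbitrary, so condition 2 follows.

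*(2 ⇒ 1).* By condition 2 and Lemma A.3, there are numbers $\varepsilon_n\to0$ such that
$$|\mathbb E\,P(R)-\Psi(\mathbb E\,w(R))|\le\varepsilon_n\tag{11}$$
for every random set $R\subseteq W^n$ with independent memberships.

Fix $S$ and $\beta\in(0,1/2]$, and put $\kappa(S)=D_Sw-\sigma(S)\ge0$. For $U\subseteq S$, choose $\theta\in[0,1]$ with $F_S(1-\theta\beta)=\mathbb E\,w(S\setminus U_\beta)$. Lemma A.2 and the concavity of $F_S$ give
$$M[U]\le D_Uw\le\theta D_Sw\le\theta\sigma(S)+\kappa(S).$$
By (11), $\mathbb E\,P(S\setminus U_\beta)\le\Pi_S(1-\theta\beta)+2\varepsilon_n$. Since $\Pi_S$ is concave and $\Pi_S'(1)=A(S)$, we get
$$\phi[U]\ge D_UP-\beta\ge\theta A(S)-\beta-2\varepsilon_n/\beta .$$
Applying (11) to $S$ and $S_{1-\beta}$, and using that $\Psi$ is 1-Lipschitz, we also get
$$A(S)\le D_SP\le D_Sw+2\varepsilon_n/\beta=\sigma(S)+\kappa(S)+2\varepsilon_n/\beta .$$

Let $\lambda=\min\{1,A(S)/\sigma(S)\}$, with $\lambda=1$ if $\sigma(S)=0$. Since $\lambda\sigma(S)=\min\{\sigma(S),A(S)\}$, the three inequalities imply
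$$\lambda M[U]-\phi[U]\le\kappa(S)+\beta+2\varepsilon_n/\beta,\qquad A(S)-\lambda\sigma(S)\le\kappa(S)+2\varepsilon_n/\beta .$$
Identity (9) and Lemma A.1 now give
$$\delta(S)\le9\kappa(S)+6\beta+18\varepsilon_n/\beta .\tag{12}$$
By (4) and Lemma A.2,
$$\int_0^1\mathbb E\,\kappa(S_t)\,dt=\int_0^1\Big[\frac{F_S(t)-F_S((1-\beta)t)}{\beta}-tF_S'(t)\Big]dt=D_SP-A(S)\le\beta .$$
Hence $\bar\delta(v^n)\le15\beta+18\varepsilon_n/\beta$. Let $n\to\infty$ and then $\beta\to0$.

*(2 ⇒ 3).* By (11), $\Pi=\Psi\circ F$, so $F-\Pi$ is nondecreasing. The function $\Pi-F/2$ is nondecreasing because $Q$ is. Thus the difference quotients of $\Psi$ lie in $[1/2,1]$, and $\Psi^{-1}$ is Lipschitz on its domain.

Let $G$ be the uniform limit of a subsequence of $F^n_{S^n}$, for any coalitions $S^n$. Put $Z(t)=\int_0^1G(tu)\,du$. By (11), $Z=\Psi\circ G$. Therefore
$$tZ'(t)=G(t)-Z(t)=\Psi^{-1}(Z(t))-Z(t)\qquad(0<t\le1).$$
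Choose $h\in[0,1]$ with $F(h)=G(1)$. The function $t\mapsto\Pi(ht)$ solves the same differential equation and has the same value at $t=1$. By uniqueness for Lipschitz equations, $Z(t)=\Pi(ht)$, and hence $G(t)=F(ht)$. Every subsequential limit has this form, so equicontinuity gives asymptotic homotheticity.

*(3 ⇒ 2).* As above, $\Psi(F(t))=\Pi(t)$ defines a 1-Lipschitz function. Homotheticity and (2) give $w(S)-F(h^n(S))\to0$ and $P(S)-\Pi(h^n(S))\to0$, uniformly in $S$. Condition 2 follows.

*The grand coalition.* If $\sigma(W^n)\to F'(1)$, then
$$\kappa(W^n)\to\frac{F(1)-F(1-\beta)}{\beta}-F'(1),$$
and this limit tends to zero with $\beta$. So (12) gives $\delta(W^n)\to0$. The limit of $\alpha_{W^n}$ follows from $|A(W^n)-\alpha_{W^n}\sigma(W^n)|\le\delta(W^n)$ and $A(W^n)\to1-\int_0^1F(t)\,dt$. ∎

**Proof of Corollary 4.4.** If $\alpha_S<1$, then $\sigma(S)>0$, and (1) gives
$$\big(\alpha_S\sigma(S)-A(S)\big)\sigma(S)=\sum_{i\in S}M_i(S)\big(\phi_i(S)-\alpha_SM_i(S)\big).$$
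Hence $|\alpha_S\sigma(S)-A(S)|\le\max_ia_i$. For fixed $c>0$ and large $n$, this applies to all $S$ with $w(S)\ge c$. For the other coalitions, $A(S)$ and $\sigma(S)$ are both less than $c$. It follows that
$$e_n:=\max_S|A(S)-\alpha\sigma(S)|\to0 .$$

By (4), $|\Pi_S'(t)-\alpha F_S'(t)|\le e_n/t$. Integrating from $r\in(0,1)$ to $1$ yields
$$|P(S)-\alpha w(S)|\le F^n_{W^n}(r)+e_n\ln(1/r).$$
Letting $n\to\infty$ and then $r\to0$ shows that $P-\alpha w\to0$ uniformly.

Put $\gamma=1/\alpha-1\in(0,1]$. Since $A=w-P$, we obtain $\sigma-\gamma w\to0$ uniformly, and Theorem 4.1 gives $\max_S\delta(S)\to0$. Finally, $\Pi=\alpha F$, so $t\Pi'(t)=F(t)-\Pi(t)=\gamma\Pi(t)$. Together with $F(1)=1$, this gives $F(t)=t^\gamma$. ∎
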